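# An Oracle Inequality for Learning Sequence Models from Conditional Queries and Its Application to Misspecified Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an arbitrary distribution over token sequences can be learned from conditional queries almost as accurately as its past–future co-occurrence matrices can be approximated by low-rank matrices. Suppose that the joint law of a prefix and the next $T$ tokens is within $\delta$ of a matrix of rank $r$, on average over positions. For an alphabet of size $a$, our algorithm runs in polynomial time and returns an autoregressive model with KL error $O((\delta+1/T)\log(arT))$ per token. The error $\delta$ may be a constant. The approximating matrices may have negative entries and need not be consistent across positions. The term $\delta\log(arT)$ is optimal in the worst case for algorithms with polynomially many queries. The previous guarantee in this query model [Liu and Moitra, STOC '25] assumes exactly low rank.

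We give two applications. A source within per-token KL divergence $\epsilon$ of an $r$-state hidden Markov model can be learned in polynomial time to per-token error $O(\sqrt\epsilon\log(ar/\epsilon))$. Sources whose past–future singular values decay like $i^{-\alpha}$ are learnable in polynomial time for every $\alpha>1/2$, while $\alpha=1/2$ requires exponentially many queries.

## 1 Introduction

Low rank is the standard structural assumption in the theory of learning sequence distributions. A distribution has rank $r$ if, at every position, the matrix of joint probabilities of prefixes and suffixes has rank at most $r$. Hidden Markov models (HMMs) with $r$ states have this property, and spectral algorithms rely on it [1, 2]. Two obstacles stand between this assumption and real sources. First, learning HMMs from independent samples is as hard as learning parities with noise [3]. Second, a source such as a trained language model is at best approximately low rank, and it departs from low rank at every position.

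Conditional queries remove the first obstacle. In this model, introduced by Kakade, Krishnamurthy, Mahajan and Zhang [4], the learner submits a prefix and receives a random continuation. Liu and Moitra [5] proved that every distribution of exactly low rank is then learnable in polynomial time. Their method does not address the second obstacle, because its analysis needs perturbations to be polynomially small in the dimension of the representation. If the approximation error decays slowly with the rank, no choice of rank meets that requirement. This leaves open whether approximate low rank is enough for efficient learning.

We answer this question with a guarantee that holds for every distribution. Let $Y_1\cdots Y_m$ have law $p$ on $\Sigma^m$, where $|\Sigma|=a\ge2$. For a window size $T$ and a *cut* $0\le t<m$, the *co-occurrence matrix* of the past and the near future is

$$C_t(u,v)=\mathbb P\big[Y_1\cdots Y_t=u,\ \ Y_{t+1}\cdots Y_{\min(t+T,m)}=v\big].$$

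We measure its distance from rank $r$ by

$$\delta_t=\min_{\operatorname{rank}L\le r}\ \sum_{u,v}\rho\big(C_t(u,v),L(u,v)\big),\qquad \rho(x,y)=\sqrt{x^2+(x-y)^2}-x,$$

where $L$ ranges over real matrices. We write $\delta(r,T)=\frac1m\sum_t\delta_t$. The sum above is at most the entrywise $\ell_1$ distance $\|C_t-L\|_1$. When $L$ is a probability distribution, it is also at most $3\,\mathrm{KL}(C_t\|L)$.

**Theorem 1 (Oracle Inequality).** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $p$ be any distribution on $\Sigma^m$, and let $r\ge1$ and $T\ge2$ be integers. Given conditional queries to $p$, the algorithm runs in time $\mathrm{poly}(m,a,r,T)$ and returns an autoregressive model $\hat p$ with*

$$\frac1m\,\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\ \le\ C\log(arT)\Big(\delta(r,T)+\frac1T\Big).$$

*The next-token probabilities of $\hat p$ are computable in polynomial time without further queries.*

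The learned model is recurrent, and its state has dimension $\mathrm{poly}(r,T)$. If $p$ has rank $r$, then $\delta(r,T)=0$ for all $T$. A large $T$ then recovers the learnability theorem of [5], in KL divergence.

The main difficulty is that the state must be compressed after every token. If each compression multiplies the existing error by a constant, the final error is exponential. Projecting in relative entropy avoids this when the true conditional law lies in the set onto which one projects [5]. Here it does not, and even the nearest low-rank row may have negative entries. We replace the projection by a short run of online gradient ascent. A random iterate is, up to an additive term, as good as the uncompressed state against *every* nearly low-rank row at once.

The leading term of Theorem 1 is necessary, including its logarithm.

**Theorem 2 (Lower Bound).** *Let $\ell\ge1$, let $m$ be a multiple of $\ell+1$, and let $\theta\in\{1/a,2/a,\dots,1\}$. Consider any algorithm that makes at most $\theta a^\ell/2-m$ queries, even if each query returns the exact next-token distribution. There is a distribution $p$ with $\delta(1,T)\le2\theta$ for all $T$ on which*

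$$\frac1m\,\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\ \ge\ \frac{\theta\log a}{2(\ell+1)}.$$

If $m$ and the number of queries are polynomial in $a$, then $\ell$ can be taken constant. Theorem 1 with $r=1$ and $T=a$ gives the matching bound $O(\theta\log a)$.

### 1.1 Applications to Misspecified HMMs and Power-Law Spectra

Sequence models are usually compared by their log-loss per token. Our first application assumes only that some HMM has small excess log-loss on the source.

**Corollary 1 (Misspecified HMMs).** *Let $0<\epsilon\le1/4$. Suppose that $\mathrm{KL}(p\|p^\star)\le\epsilon m$ for some distribution $p^\star$ of rank $r$, such as an HMM with $r$ states. From conditional queries to $p$ one can compute, in time $\mathrm{poly}(m,a,r,1/\epsilon)$, a model with*

$$\frac1m\,\mathbb E\,\mathrm{KL}(p\|\hat p)=O\big(\sqrt\epsilon\,\log(ar/\epsilon)\big).$$

Guarantees stated in terms of the total variation distance to a low-rank model do not reach this regime. For example, let $p$ consist of $j$ independent copies of a short segment whose law has distance $\delta_0>0$ from rank $r$ at one cut. Under any rank-$r$ model, the conditional law of each copy has Bhattacharyya coefficient at most $1-\delta_0/6$ with the true law, by (R2) below. So $p$ is at total variation distance at least $1-(1-\delta_0/6)^j$ from every rank-$r$ model.

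Our second application concerns sources of unbounded rank. The *canonical correlations* $\sigma_1\ge\sigma_2\ge\cdots$ at a cut are the singular values of the matrix $p(uv)/\sqrt{p(u)p(v)}$. Here $u$ and $v$ range over prefixes and complete suffixes of positive marginal probability.

**Corollary 2 (Sharp Threshold for Spectral Decay).** *Consider the distributions that satisfy $\sigma_i\le A\,i^{-\alpha}$ at every cut.*

1. *For every fixed $\alpha>1/2$, conditional queries suffice to achieve $\mathbb E\,\mathrm{KL}(p\|\hat p)\le\epsilon$ in time $\mathrm{poly}(A,m,a,1/\epsilon)$.*
2. *For $\alpha=1/2$, $A=\sqrt2$ and $a=2$, achieving $\mathbb E\,\mathrm{KL}(p\|\hat p)<\frac12\log2$ requires more than $2^{m-2}-m$ queries.*

Part 1 covers HMMs with any number of hidden states, provided the canonical correlations between consecutive hidden states obey the stated decay. Indeed, the past–future operator is the hidden transition operator composed with two contractions.

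**Previous work.** Kakade et al. [4] learn exactly low-rank distributions under an additional fidelity condition, which Liu and Moitra [5] remove. We take three devices from [5]: simulating probability queries by sampling, representing conditional laws on futures drawn from a mixture, and solving an optimization problem at prediction time. Golowich, Liu and Shetty [6] treat approximately low-rank *logit* matrices. That is a different class, and their algorithm uses logit queries and needs an error that is polynomially small in the rank. Sharan et al. [7] show that a window of $T$ tokens predicts an $r$-state HMM with per-token error $(\log r)/T$, using a table of size $a^T$. For the Frobenius norm, it is known that low-rank approximations at separate cuts can be combined into one model [8, 9]. Theorem 1 is an algorithmic counterpart of that fact for KL divergence.

Our feature construction is a Frank–Wolfe iteration [10] in the spirit of weak regularity [11]. Our compression step uses online gradient ascent [12] and the no-regret proof of the minimax theorem [13].

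**Organization.** Section 2 fixes notation. Section 3 describes the algorithm and proves Theorem 1. Section 4 proves Theorem 2 and the corollaries, and Section 5 lists open questions. Three supporting arguments are in the appendix.

## 2 Preliminaries

Logarithms are natural, $O(\cdot)$ hides absolute constants, and running time counts operations on real numbers.

A *conditional query* is a prefix $u$. The answer is an independent sample of the next token from $p(\cdot\mid u)$, so a whole continuation costs at most $m$ queries. As in [4], a conditional law is fixed at every prefix, including prefixes of probability zero.

The function $\rho(x,y)$, defined for $x\ge0$ and $y\in\mathbb R$, is a norm minus a linear function. It has the following properties.

- **(R1)** It is jointly convex and positively homogeneous, hence subadditive. For fixed $x$, it is increasing in $|x-y|$.
- **(R2)** We have $|x-y|-x\le\rho(x,y)\le|x-y|$. If $y\ge0$, then $\rho(x,y)\le3(\sqrt x-\sqrt y)^2$.
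- **(R3)** It is $3$-Lipschitz in $x$. For $x>0$, we have $|\partial_y\rho|\le1$ and $\partial_y^2\rho\le1/x$.
- **(R4)** For $x>0$, we have $\rho(x,y)\ge\frac25\min\{(x-y)^2/x,\ |x-y|\}$. In particular, $\rho(x,y)\ge x/10$ when $y\le x/2$.

The second part of (R2) and (R4) follow by writing $\rho=(x-y)^2/\big(x+\sqrt{x^2+(x-y)^2}\big)$. The denominator lies between $(x+y)/\sqrt2$ and $(1+\sqrt2)\max\{x,|x-y|\}$. We also use the standard fact that $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$ for probability distributions $P,P'$.

Throughout, we set

$$\gamma=\frac1T,\qquad D=\frac{12r^2}{\gamma^2},\qquad Q=2D,\qquad K=\frac{D^4}{\gamma^3},\qquad B=\log\frac Q\gamma,\qquad \varepsilon_t=\delta_t+\gamma .$$

A bar denotes clipping to $[\gamma,Q]$, so that $\bar x=\min\{Q,\max\{\gamma,x\}\}$. We use the loss

$$\mathcal L(g,q)=q-g\log q .$$

It is affine in $g$, and for fixed $g>0$ it is minimized at $q=g$.

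## 3 An Oracle Inequality for Conditional Queries

In this section we assume that queries return the exact next-token distribution and that all its entries are positive. Appendix A.3 removes this assumption.

Split the positions into consecutive blocks of length $T$, the last possibly shorter. Fix a block $\{b+1,\dots,e\}$. For $b\le t\le e$, let

$$U_t=Y_1\cdots Y_t,\qquad V_t=Y_{t+1}\cdots Y_e .$$

We call the values of $V_t$ *futures*. For $t<e$, the joint law of $(U_t,V_t)$ is obtained from $C_t$ by merging columns. By (R1), it is within $\delta_t$ of a matrix of rank at most $r$.

### 3.1 Reference measures and features

At a cut $b\le t<e$, draw $J=\lceil96r/\gamma^3\rceil$ independent copies $u_1,\dots,u_J$ of $U_t$, which we call *anchors*. Define

$$w_t(v)=\frac1J\sum_{j=1}^Jp(v\mid u_j),\qquad h_t(u,v)=\frac{p(v\mid u)}{w_t(v)} .$$

With queries we can sample from $w_t$ and evaluate $h_t$. Write $\mathbb E_{w_t}$ for the average over $v\sim w_t$. Write $\mathbb E_\times$ for the average over independent $u\sim U_t$ and $v\sim w_t$.

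**Lemma 1 (Bounded Approximation).** *There is a function $f^\circ(u,v)=\sum_{i\le r}\alpha_i(u)z_i(v)$, depending on the anchors, with $\sum_i\|\alpha_i\|_\infty\|z_i\|_\infty\le D$, such that each of*

$$\mathbb P[h_t(U_t,V_t)>Q],\qquad \mathbb E_\times|h_t-\bar h_t|,\qquad \mathbb E_\times\,\rho(\bar h_t,f^\circ)$$

*has expectation $O(\varepsilon_t)$ over the anchors.*

We do not try to find $f^\circ$. We match its error with a larger number of features.

**Lemma 2 (Features).** *A polynomial-time randomized procedure constructs a map $\phi_t$ from futures to $[-1,1]^k$, where $k=\mathrm{poly}(r,T)$. The map can be evaluated in polynomial time using queries. There are vectors $c^*(u)$ in $\mathcal C=\{c\in\mathbb R^k:\|c\|_1\le K\}$ such that*

$$\mathbb E_\times\,\rho\big(\bar h_t(u,v),\langle c^*(u),\phi_t(v)\rangle\big)$$

*has expectation $O(\varepsilon_t)$ over the anchors and the procedure.*

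These lemmas are proved in Appendices A.1 and A.2. Computing $c^*(u)$ for a new prefix would require queries, so the learned model cannot use it. The next lemma lets the model do without it.

### 3.2 Compressing the state

For $c\in\mathcal C$ and a feature map $\phi$, put $q_c(v)=\overline{\langle c,\phi(v)\rangle}$.

**Lemma 3 (Robust Compression).** *Suppose we are given $n$ sample points, with a feature vector $\phi\in[-1,1]^k$ and a value $\bar x\in[\gamma,Q]$ at each. Let $\hat{\mathbb E}$ denote the average over the points. In time $\mathrm{poly}(n,k,r,T)$ one can deterministically compute $c_1,\dots,c_S\in\mathcal C$ such that, for all $g\in[\gamma,Q]^n$ and all $c\in\mathcal C$,*

$$\frac1S\sum_{s=1}^S\hat{\mathbb E}\,\mathcal L(g,q_{c_s})\ \le\ \hat{\mathbb E}\,\mathcal L(g,\bar x)+10B\;\hat{\mathbb E}\,\rho\big(g,\langle c,\phi\rangle\big)+\gamma .$$

*The number $S$ depends only on $n,k,r,T$.*

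The procedure does not see $g$. The loss of $\bar x$ appears with coefficient exactly one, however inaccurate $\bar x$ is. This is why errors will add along the sequence.

*Proof.* We first show that for scalars $g\in[\gamma,Q]$ and $y\in\mathbb R$,

$$\mathcal L(g,\bar y)-\mathcal L(g,g)\le10B\,\rho(g,y).\tag{1}$$

Put $z=\bar y/g-1$. The left side equals $g\,(z-\log(1+z))$. By (R1) and (R4),

$$\rho(g,y)\ge\rho(g,\bar y)\ge\tfrac25\,g\min\{z^2,|z|\}.$$

If $z\ge-1/2$, then $z-\log(1+z)\le\min\{z^2,|z|\}$. If $z<-1/2$, then $z-\log(1+z)\le B$ and $\min\{z^2,|z|\}\ge1/4$. Since $B\ge1$, both cases give (1).

Now run projected online gradient ascent over pairs $(g,c)\in[\gamma,Q]^n\times\mathcal C$, starting from $(\mathbf 1,0)$. When the iterate is $(g_s,c_s)$, use the payoff function

$$\Gamma_s(g,c)=\hat{\mathbb E}\Big[\mathcal L(g,q_{c_s})-\mathcal L(g,\bar x)-10B\,\rho\big(g,\langle c,\phi\rangle\big)\Big].$$

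Here $c_s$ is held fixed. Thus $\Gamma_s$ is concave by (R1). Since $\mathcal L(g_s,\bar x)\ge\mathcal L(g_s,g_s)$ at every point, (1) gives $\Gamma_s(g_s,c_s)\le0$.

The domain has Euclidean diameter at most $d_0=Q\sqrt n+2K$. By (R3), the gradients have norm at most $G_0=31B+10B\sqrt k$. For any sequence of concave payoffs with these bounds, step size $d_0/(G_0\sqrt S)$ guarantees [12]

$$\frac1S\sum_s\Gamma_s(g,c)\le\frac1S\sum_s\Gamma_s(g_s,c_s)+\frac{d_0G_0}{\sqrt S}\qquad\text{for all }(g,c).$$

Taking $S=\lceil(d_0G_0/\gamma)^2\rceil$ proves the lemma. ∎

### 3.3 The algorithm

For a token $y$, let $\mathbf 1_y(v)$ indicate that the future $v$ begins with $y$.

> **Algorithm 1.**
>
> **Training.** Independently for each cut $b\le t<e$ of each block:
>
> 1. Draw the anchors and construct $\phi_t$ by Lemma 2.
> 2. Draw a *sketch* of $n$ independent futures from $w_t$. Let $\hat{\mathbb E}_t$ denote the average over the sketch.
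> 3. Draw an index $s_t$ uniformly from $\{1,\dots,S\}$.
>
> For every $v$ in the sketch at $t$, store $v$ and $\phi_t(v)$. If $t>b$, also store $\phi_{t-1}(yv)$ and $w_{t-1}(yv)/w_t(v)$ for every $y\in\Sigma$.
>
> **Prediction.** After reading $Y_1\cdots Y_t$, where $b\le t<e$:
>
> 1. If $t=b$, let $x_t\equiv1$. Otherwise let
> $$x_t(v)=\frac{w_{t-1}(Y_tv)\,q_{t-1}(Y_tv)}{Z_{t-1}(Y_t)\,w_t(v)}.\tag{2}$$
> 2. Apply Lemma 3 to $\phi_t$ and $\bar x_t$ on the sketch. Take its $s_t$-th output $c$ as the new state, and put $q_t=\overline{\langle c,\phi_t\rangle}$.
> 3. Set $Z_t(y)=\hat{\mathbb E}_t[q_t\mathbf 1_y]+\gamma/a$. Predict
> $$\hat p(y\mid Y_1\cdots Y_t)=Z_t(y)\Big/\sum_{y'}Z_t(y').$$

The measure $w_tq_t$ is the model's estimate of the conditional law of the future, and (2) conditions it on the new token. Prediction evaluates $x_t$ only on the sketch, so it uses only stored numbers.

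It remains to choose $n$. Fix a function $g$ on futures with values in $[\gamma,Q]$. The functions $\mathcal L(g,q_c)$ and $q_c\mathbf 1_y$ are bounded in absolute value by $Q(1+B)$. They are $(Q/\gamma)$-Lipschitz in $c$ for the $\ell_1$ norm. Hoeffding's inequality and a union bound over a net of $\mathcal C\subset\mathbb R^k$ therefore give an $n=\mathrm{poly}(a,r,T)$, independent of $g$, such that

$$\mathbb E\sup_{c\in\mathcal C}\big|(\hat{\mathbb E}_t-\mathbb E_{w_t})\,\mathcal L(g,q_c)\big|\le\gamma,\qquad \mathbb E\,\Delta_t\le\frac{\gamma^2}a,\tag{3}$$

where $\Delta_t=\sup_{c,y}|(\hat{\mathbb E}_t-\mathbb E_{w_t})[q_c\mathbf 1_y]|$. Training and prediction thus take polynomial time.

### 3.4 Proof of Theorem 1

Let $Y\sim p$ be independent of the training. From now on, $\mathbb E$ and $\mathbb P$ include the randomness of both. The proof has three steps: we bound the cost of compression, bound the cost of reading a token, and sum along the block.

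At the end of the block, $V_e$ is the empty word. For the analysis of this block, set $w_e=h_e=1$ and $\varepsilon_e=0$, and define $x_e$ by (2). For $b\le t\le e$, put

$$W_t=\max\{w_t(V_t),\ p(V_t\mid U_t)/Q\}.$$

The second argument keeps the potentials below under control on futures that the anchors miss. Define

$$\Psi_t^-=\mathbb E\big[\mathbb E_{w_t}\bar x_t-1-\log\big(W_t\,\bar x_t(V_t)\big)\big]\qquad(b\le t\le e),$$

$$\Psi_t=\mathbb E\big[\mathbb E_{w_t}q_t-1-\log\big(W_t\,q_t(V_t)\big)\big]\qquad(b\le t<e).$$

**Step One.** We show that compression has an additive cost:

$$\Psi_t-\Psi_t^-\le O(B\,\varepsilon_t).\tag{4}$$

Write $h=h_t(U_t,\cdot)$. Given $U_t$, the future $V_t$ has density $h$ with respect to $w_t$. Therefore

$$\Psi_t-\Psi_t^-=\mathbb E\,\mathbb E_{w_t}\big[\mathcal L(h,q_t)-\mathcal L(h,\bar x_t)\big].$$

We have $|\log q_t-\log\bar x_t|\le B$. By Lemma 1, replacing $h$ with $\bar h$ changes this expression by $O(B\varepsilon_t)$.

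Condition on $U_t$ and on all training randomness except the sketch at $t$ and the index $s_t$. This fixes the functions $\bar h$, $\bar x_t$ and $\phi_t$, and the vector $c^*(U_t)$. By (3), replacing $\mathbb E_{w_t}\mathcal L(\bar h,q_t)$ with its sketch average costs at most $\gamma$ in expectation.

Now average over $s_t$ and apply Lemma 3 with $g=\bar h$ and $c=c^*(U_t)$. The two sketch averages on its right side are averages of fixed functions, so they are unbiased. Hence the conditional expectation of $\mathbb E_{w_t}[\mathcal L(\bar h,q_t)-\mathcal L(\bar h,\bar x_t)]$ is at most

$$10B\;\mathbb E_{w_t}\,\rho\big(\bar h,\langle c^*(U_t),\phi_t\rangle\big)+2\gamma .$$

Taking expectations and using Lemma 2 gives (4).

**Step Two.** We show that, for $b\le t<e$,

$$\mathbb E\big[-\log\hat p(Y_{t+1}\mid U_t)\big]+\Psi_{t+1}^--\Psi_t\ \le\ O\big((\varepsilon_t+\varepsilon_{t+1})\log(arT)\big).\tag{5}$$

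Abbreviate $x=x_{t+1}$, and put

$$X=\frac{W_t\,q_t(V_t)}{Z_t(Y_{t+1})\,W_{t+1}} .$$

The left side of (5) is the expectation of

$$\Big[\log\sum_yZ_t(y)-\mathbb E_{w_t}q_t+1\Big]+\Big[\mathbb E_{w_{t+1}}\bar x-1\Big]+\log\frac X{\bar x(V_{t+1})}.\tag{6}$$

Since $\log z\le z-1$, the first bracket is at most $a\Delta_t+\gamma$.

For the second bracket, (2) and $Z_t\ge\gamma/a$ give

$$\mathbb E_{w_{t+1}}x=\frac{\mathbb E_{w_t}[q_t\mathbf 1_{Y_{t+1}}]}{Z_t(Y_{t+1})}\le1+\frac{a\Delta_t}\gamma .$$

Also $\bar x\le x+\gamma-(x-Q)_+$. By (3), the two brackets together have expectation at most

$$4\gamma-\mathbb E\,\mathbb E_{w_{t+1}}(x-Q)_+ .\tag{7}$$

For the last term of (6), let $\mathcal B$ be the event that $h_t(U_t,V_t)>Q$ or $h_{t+1}(U_{t+1},V_{t+1})>Q$. Lemma 1 gives $\mathbb P[\mathcal B]=O(\varepsilon_t+\varepsilon_{t+1})$.

Outside $\mathcal B$ we have $X=x(V_{t+1})$, so

$$\log\frac X{\bar x(V_{t+1})}\le\frac{(x(V_{t+1})-Q)_+}{Q}.$$

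Outside $\mathcal B$, the density $h_{t+1}$ of $V_{t+1}$ with respect to $w_{t+1}$ is also at most $Q$. The contribution of this case is therefore at most $\mathbb E\,\mathbb E_{w_{t+1}}(x-Q)_+$, which cancels the negative term in (7).

To treat $\mathcal B$, let $\xi=W_t/p(V_t\mid U_t)$. Then $\mathbb E\,\xi\le1+1/Q\le2$. We have $q_t\le Q$, $Z_t\ge\gamma/a$, $\bar x\ge\gamma$ and

$$W_{t+1}\ge p(V_{t+1}\mid U_{t+1})/Q\ge p(V_t\mid U_t)/Q.$$

Consequently,

$$\log\frac X{\bar x(V_{t+1})}\le\log\frac{aQ^2\xi}{\gamma^2}\le\log\frac{aQ^2}{\gamma^3}+\gamma\xi .$$

The contribution of $\mathcal B$ is at most $\mathbb P[\mathcal B]\log(aQ^2/\gamma^3)+2\gamma$. This proves (5).

**Step Three.** At the end of the block, $\Psi_e^-=\mathbb E[\bar x_e-1-\log\bar x_e]\ge0$. At its beginning, $\bar x_b\equiv1$, so

$$\Psi_b^-=-\mathbb E\log W_b\le H(V_b\mid U_b)+\log Q,$$

where $H$ denotes Shannon entropy. For the first block, $w_0$ is the law of $V_0$, and the term $\log Q$ is absent. Summing (4) and (5) over the block gives

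$$\mathbb E\big[-\log\hat p(V_b\mid U_b)\big]\le H(V_b\mid U_b)+\mathbf 1\{b>0\}\log Q+O(\log(arT))\sum_{t=b}^{e-1}\varepsilon_t .$$

Finally, sum over blocks. The conditional entropies add up to $H(Y)$, and at most $m/T$ blocks have $b>0$. We obtain

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\frac mT\log Q+O(\log(arT))\sum_{t=0}^{m-1}\Big(\delta_t+\frac1T\Big),$$

which is the claimed bound. ∎

## 4 Misspecified Models, Power Laws and Lower Bounds

*Proof of Corollary 1.* Let $\kappa_j$ be the KL divergence between the conditional laws of the $j$-th token under $p$ and $p^\star$, averaged over a prefix drawn from $p$. By the chain rule, $\sum_j\kappa_j\le\epsilon m$.

At cut $t$, take $L(u,v)=p(u)\,p^\star(v\mid u)$. This matrix comes from the prefix–suffix matrix of $p^\star$ by merging columns and rescaling rows, so it has rank at most $r$. By (R2),

$$\delta_t\le3\,\mathrm{KL}(C_t\|L)=3\sum_{j=t+1}^{\min(t+T,m)}\kappa_j .$$

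Each $\kappa_j$ occurs for at most $T$ cuts, so $\delta(r,T)\le3T\epsilon$. Apply Theorem 1 with $T=\lceil\epsilon^{-1/2}\rceil$. ∎

*Proof of Theorem 2.* Fix $\Sigma_0\subseteq\Sigma$ of size $\theta a$. Call $x\in\Sigma^\ell$ *special* if its first token lies in $\Sigma_0$. For a function $F:\Sigma^\ell\to\Sigma$, let $p_F$ consist of independent segments of length $\ell+1$. Each segment starts with a uniform $x\in\Sigma^\ell$. Its last token is $F(x)$ if $x$ is special, and is uniform otherwise. The same rule defines the conditional law at every prefix.

At any cut, replace the segment that straddles the cut, if there is one, by a uniform segment. This makes past and future independent and changes the law by at most $2\theta$ in $\ell_1$. Thus $\delta(1,T)\le2\theta$.

Choose $F$ uniformly at random, run the algorithm, and draw a test sequence from $p_F$. Fix a segment. Each query and each earlier segment reveals at most one value of $F$, so at most $\theta a^\ell/2$ values are known when this segment begins. With probability at least $\theta/2$, its word $x$ is special and $F(x)$ has not been revealed.

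On this event, $F(x)$ is uniform given $\hat p$ and the test prefix. The KL divergence at the last token of the segment equals $-\log\hat p(F(x)\mid\text{prefix})$. By Jensen's inequality, its conditional mean is at least $\log a$.

Summing over the $m/(\ell+1)$ segments by the chain rule proves the bound on average over $F$, and hence for some $F$. ∎

*Proof of Corollary 2.* For Part 1, take $T\ge m$. Truncate the singular value decomposition of $p(uv)/\sqrt{p(u)p(v)}$ to $r$ terms, and multiply each entry by $\sqrt{p(u)p(v)}$ to obtain $L$. By (R2) and the Cauchy–Schwarz inequality,

$$\delta_t\le\|C_t-L\|_1\le\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}\le\frac{A\,r^{1/2-\alpha}}{\sqrt{2\alpha-1}} .$$

Theorem 1 gives total error at most $\epsilon$ once $r$ and $T$ are sufficiently large polynomials in $Ama/\epsilon$, with degree depending on $\alpha$.

For Part 2, use the construction above with $a=2$, $\theta=1$ and $\ell=m-1$. At a cut $t<m$ there are $2^{m-t}$ suffixes, and $p(v\mid u)\le2^{-(m-1-t)}$. Therefore

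$$\sum_i\sigma_i^2=\sum_{u,v}p(u\mid v)\,p(v\mid u)\le2,$$

so $\sigma_i\le\sqrt{2/i}$. The proof of Theorem 2 shows that any algorithm with at most $2^{m-2}-m$ queries has expected error at least $\frac12\log2$ on one of these distributions. ∎

## 5 Conclusion and Future Work

Approximate low rank at individual cuts is enough to learn a sequence distribution from conditional queries. The errors at different cuts add, and the rank enters the loss only through a logarithm. Three questions remain.

- Can $\sqrt\epsilon$ in Corollary 1 be replaced by $\epsilon$? Our argument charges the misspecification at one token to all $T$ windows that contain it.
- Can the queries be restricted to prefixes drawn from $p$? The algorithm evaluates $p(v\mid u)$ for a prefix and a future taken from different samples.
- How small can the state and the running time be? Our polynomials have large degree, and we have not tried to optimize them.

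## A Deferred Proofs

### A.1 Proof of Lemma 1

We omit the subscript $t$ on $U,V,w,h$, and write $p(u)$ and $p(v)$ for the marginal laws of $U$ and $V$. Let $L$ have rank at most $r$ and satisfy $\sum_{u,v}\rho(p(uv),L(u,v))\le\delta_t$. Comparison with the zero matrix shows that $\delta_t\le1$. Put

$$g(u,v)=\frac{p(uv)}{p(u)p(v)},\qquad f(u,v)=\frac{L(u,v)}{p(u)p(v)} .$$

By (R2), $|f|\le2g+\rho(g,f)$. So $|f|$ has mean at most $3$ under the product of the marginals.

The rows $f(u,\cdot)$ span a subspace of $L^1(p(v))$ of dimension at most $r$. An Auerbach basis of this subspace gives

$$f(u,v)=\sum_{i\le r}\alpha_i'(u)z_i'(v),\qquad\|z_i'\|_1=1,\qquad|\alpha_i'(u)|\le\|f(u,\cdot)\|_1 .$$

Call $u$ *good* if $\|f(u,\cdot)\|_1\le3/\gamma$. Call $v$ *good* if $\sum_i|z_i'(v)|\le r/\gamma$. By Markov's inequality, each of $U$ and $V$ is good with probability at least $1-\gamma$. On good pairs, $|f|\le M:=3r/\gamma^2$. Property (R4) therefore gives

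$$\mathbb P[g(U,V)>2M]\le10\delta_t+2\gamma .$$

Call $v$ *covered* if $w(v)\ge p(v)/4$. Define

$$\mu(v)=\sum_up(u)\,g(u,v)\,\mathbf 1\{g(u,v)\le2M\}\ \le1 .$$

Then $\mathbb E[1-\mu(V)]=\mathbb P[g(U,V)>2M]$. Hence $\mathbb P[\mu(V)<1/2]\le20\delta_t+4\gamma$.

For fixed $v$, the ratio $w(v)/p(v)=\frac1J\sum_jg(u_j,v)$ is at least an average of $J$ independent variables with mean $\mu(v)$ and variance at most $2M$. If $\mu(v)\ge1/2$, Chebyshev's inequality shows that $v$ is uncovered with probability at most $32M/J\le\gamma$. Thus $V$ is uncovered with probability $O(\varepsilon_t)$, counting the randomness of the anchors.

Now define

$$\alpha_i(u)=\alpha_i'(u)\,\mathbf 1\{u\text{ good}\},\qquad z_i(v)=z_i'(v)\,\frac{p(v)}{w(v)}\,\mathbf 1\{v\text{ good and covered}\}.$$

Then $\sum_i\|\alpha_i\|_\infty\|z_i\|_\infty\le r(3/\gamma)(4r/\gamma)=D$. The matrix $p(u)w(v)f^\circ(u,v)$ is $L$ with some rows and columns set to zero. By homogeneity and $\rho(x,0)\le x$, the quantity $\mathbb E_\times\rho(h,f^\circ)$ is at most $\delta_t$ plus the probability of those rows and columns. Its expectation is therefore $O(\varepsilon_t)$.

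Finally, $|f^\circ|\le D=Q/2$. Using (R4) in the first line and (R3) in the third,

$$\mathbb P[h(U,V)>Q]=\mathbb E_\times\big[h\,\mathbf 1\{h>Q\}\big]\le10\,\mathbb E_\times\rho(h,f^\circ),$$

$$\mathbb E_\times|h-\bar h|\le\gamma+\mathbb E_\times\big[h\,\mathbf 1\{h>Q\}\big],$$

$$\mathbb E_\times\rho(\bar h,f^\circ)\le\mathbb E_\times\rho(h,f^\circ)+3\,\mathbb E_\times|h-\bar h|.$$

These give the three claims. ∎

### A.2 Proof of Lemma 2

Condition on the anchors. For functions of $(u,v)$, write $\langle R,f\rangle=\mathbb E_\times[Rf]$ and $\mathcal F(f)=\mathbb E_\times\rho(\bar h,f)$. Define the box norm by

$$\|R\|_\square^4=\mathbb E\big[R(u,v)R(u',v)R(u,v')R(u',v')\big],$$

where $u,u'\sim U$ and $v,v'\sim w$ are independent. Two applications of Cauchy–Schwarz give $|\langle R,\alpha\otimes z\rangle|\le\|\alpha\|_\infty\|z\|_\infty\|R\|_\square$. Hence

$$\langle R,f^\circ\rangle\le D\|R\|_\square\le K\|R\|_\square^4+\gamma .\tag{8}$$

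The second inequality follows by considering whether $\|R\|_\square\le\gamma/D$.

Let $\beta=\gamma^2/K^2$, $k=\lceil\beta^{-1}\log(1/\gamma)\rceil$ and $f_0=0$. For $j=0,\dots,k-1$, draw fresh independent samples $u^j\sim U$ and $v^j\sim w$, and set

$$R_j=-\partial_y\rho(\bar h,f_j),$$

$$A_j(u,v)=R_j(u^j,v^j)\,R_j(u,v^j)\,R_j(u^j,v),$$

$$f_{j+1}=(1-\beta)f_j+\beta KA_j .$$

By (R3), $|R_j|\le1$. Thus $|A_j|\le1$ and $|f_j|\le K$. Given the earlier rounds, the mean of $\langle R_j,A_j\rangle$ is $\|R_j\|_\square^4$. Since $\bar h\ge\gamma$, Taylor's theorem and (R3) yield

$$\mathbb E\big[\mathcal F(f_{j+1})\mid f_j\big]\le\mathcal F(f_j)-\beta\big(K\|R_j\|_\square^4-\langle R_j,f_j\rangle\big)+\frac{2\beta^2K^2}\gamma .$$

By convexity and (8),

$$\mathcal F(f_j)-\mathcal F(f^\circ)\le\langle R_j,f^\circ-f_j\rangle\le K\|R_j\|_\square^4-\langle R_j,f_j\rangle+\gamma .$$

So the gap $G_j=\mathbb E\,\mathcal F(f_j)-\mathcal F(f^\circ)$ satisfies $G_{j+1}\le(1-\beta)G_j+3\beta\gamma$. Also $G_0\le\mathbb E_\times\bar h\le2$. It follows that $G_k\le5\gamma$. Averaging over the anchors and using Lemma 1 gives $\mathbb E\,\mathcal F(f_k)=O(\varepsilon_t)$.

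Take the $j$-th coordinates of $\phi_t(v)$ and $c^*(u)$ to be

$$R_j(u^j,v)\qquad\text{and}\qquad\beta(1-\beta)^{k-1-j}K\,R_j(u^j,v^j)\,R_j(u,v^j),$$

respectively. Then $f_k(u,v)=\langle c^*(u),\phi_t(v)\rangle$ and $\|c^*(u)\|_1\le K$.

To evaluate $\phi_t(v)$, query $\bar h$ on the table $\{u^0,\dots,u^{k-1}\}\times\{v^0,\dots,v^{k-1},v\}$. Each update of this table uses only entries of the same table, so the $k$ updates take $O(k^3)$ operations. ∎

### A.3 From probability queries to sample queries

Following [5], we simulate exact access to a nearby distribution $\tilde p$. The first time a prefix $u$ is needed, query it $n_0$ times, add one to every token count, and store the normalized counts as $\tilde p(\cdot\mid u)$. This is equivalent to drawing all these conditional laws in advance. It gives exact access to a random autoregressive distribution with positive conditionals.

At each prefix, the expected total variation error is at most $\sqrt{a/n_0}+a/n_0$. Let $\tau$ be the total variation distance between $p$ and $\tilde p$. Coupling the two sequences token by token shows that $\mathbb E\,\tau\le\gamma$ for $n_0=\lceil4am^2/\gamma^2\rceil$.

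Run Algorithm 1 on $\tilde p$. By (R3), passing from $p$ to $\tilde p$ increases each $\delta_t$ by at most $6\tau$. Section 3 therefore gives the bound of Theorem 1 for $\mathbb E\,\mathrm{KL}(\tilde p\|\hat p)$.

Every next-token probability of $\hat p$ is at least $\gamma/(a(Q+1))$. Fano's inequality for an optimal coupling gives $|H(p)-H(\tilde p)|\le\tau m\log a+H_2(\tau)$, where $H_2$ is the binary entropy. Hence

$$\mathrm{KL}(p\|\hat p)\le\mathrm{KL}(\tilde p\|\hat p)+\tau m\log a+H_2(\tau)+\tau m\log\frac{a(Q+1)}\gamma .$$

By concavity of $H_2$, the extra terms have expectation $O(m\gamma\log(arT))$. They are absorbed into the bound of Theorem 1. ∎
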